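\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Sharp dimension bounds for verifying the $D^{(d)}(u_n)$ condition and determining the extremal index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the $D^{(d)}(u_n)$ condition, the extremal index of a stationary sequence can be read from a $d$-variate stable tail dependence function. We show that, for $d\ge3$, the $(d-1)$-variate distributions at all lags do not determine it within any finite factor. The condition itself needs one more coordinate: for $d\geq 2$, a sequence that satisfies it and has extremal index arbitrarily close to one can share all its $d$-variate distributions with a sequence whose index is arbitrarily close to zero. Under the condition, the probability that a cluster has size $m$ needs exactly $(m+1)(d-2)+2$ coordinates. If only the absolute error in the index matters, $j$-variate margins leave a worst-case ambiguity of $\exp\{-(1+o(1))j^2/(2d)\}$ for $\sqrt d\ll j\ll d$. All our examples are max-stable sequences with a finite range of dependence.
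\end{abstract}

\section{Introduction}

Heat waves, floods and large losses tend to extend over several observations of a time series. The usual summary of this tendency is the extremal index $\theta$, whose reciprocal is interpreted as the mean number of exceedances in a cluster (\cite{Leadbetter}). Its definition involves arbitrarily long stretches of the series, whereas extremal dependence is mostly measured and modelled through a few coordinates at a time. Our aim is to find out how many coordinates are needed.

Earlier work on this question is of two kinds. The first gives sufficient conditions. Building on \cite{OBrien}, it is shown in \cite{CHM} that under the local dependence condition $D^{(d)}(u_n)$ the index depends only on the joint tail of $d$ consecutive observations. Cai \cite{Cai} writes it as a difference of stable tail dependence functions of dimensions $d$ and $d-1$. That paper bases a test of $D^{(d)}(u_n)$ and an estimator of $\theta$ on such differences, and proposes to obtain $\theta$ from estimators of stable tail dependence functions in future work. Diagnostics for the condition appear in \cite{Suveges} and \cite{FF}, and the latter also relates $\theta$ to a tail dependence coefficient.

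The second kind concerns the information in low-dimensional summaries, such as the extremogram (\cite{DM}) and the extremal coefficients (\cite{ST,SS}). Pairwise coefficients of finite range are represented by correlation functions of sets in \cite{ES}, and rather different max-stable processes can have the same pairwise coefficients (\cite{SBS}). Outside extreme value theory, Linial and Nisan \cite{LN} found that the probability of a union of $d$ events is approximately determined by the intersections of order $j$ once $j$ is large compared with $\sqrt d$. Sharper error bounds are in \cite{KLS,Sherstov,BMTW}. These last results concern a fixed finite family of events. A stationary sequence offers $j$-variate margins at infinitely many lags, and $D^{(d)}(u_n)$ ties these margins together.

In this paper, we suppose that the margins of dimension at most $j$ are known exactly, at all lags, and we obtain three exact thresholds. First, for $d\ge 3$ the dimension $d$ in the formula of \cite{Cai} cannot be lowered, even if one asks only for the order of magnitude of the mean cluster size. Second, among sequences that satisfy the condition for some order, $d+1$ coordinates decide whether $D^{(d)}(u_n)$ holds, while $d$ coordinates can miss a violation of almost the largest possible size. Third, the probability of cluster size $m$ needs exactly $(m+1)(d-2)+2$ coordinates. We also find the sharp exponential rate of the absolute ambiguity in $\theta$, and its exact order in a class where no $D^{(d)}(u_n)$ need hold. To our knowledge, these results are new.

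The upper bounds on the absolute ambiguity use the polynomial method of \cite{LN}, together with an inequality from \cite{WY}. The main work lies in the examples. Clusters confined to a window of length $d$ force $\theta\ge1/d$, so they cannot produce an unbounded ratio of indices. We show instead that many isolated exceedances can be imitated exactly, in all margins of dimension below $d$, by a signed mixture of long clusters that obey $D^{(d)}(u_n)$.

Section \ref{sec:main} contains the main results, Section \ref{sec:ex} gives two explicit examples, and Section \ref{sec:con} concludes. The longer proofs are in Appendix \ref{app:proof}, and the facts about polynomials that they use are in Appendix \ref{app:lem}.

\section{Dimension bounds}\label{sec:main}

\subsection{Preliminary results}

Throughout, $X=(X_t)_{t\in\Z}$ is strictly stationary with a continuous marginal distribution function $F$, and each of its finite-dimensional margins has a stable tail dependence function. Let $n(1-F(u_n(\tau)))\to\tau$, and write $u_n=u_n(1)$ unless stated otherwise. For finite $A\subset\Z$, the value of that function at the unit vector is the extremal coefficient
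\[
\ell(A)=\lim_{n\to\infty}n\P\Big(\max_{t\in A}X_t>u_n\Big),\qquad \ell(\emptyset)=0.
\]
Put $[s]=\{1,\dots,s\}$, $M_{i,j}=\max_{i\le t\le j}X_t$ and $\Delta(s)=\ell([s])-\ell([s-1])$. Condition $D^{(d)}(u_n)$ of \cite{CHM} requires that
\begin{equation}\label{eq:Dd}
n\P(X_1>u_n\ge M_{2,d},\ M_{d+1,r_n}>u_n)\to0
\end{equation}
for some $r_n\to\infty$ and $l_n=o(r_n)$ with $n\alpha_{n,l_n}/r_n\to0$. Here $\alpha_{n,l}$ are the mixing coefficients of Leadbetter's condition $D(u_n)$. Let $\cS_d$ be the class of sequences as above for which both conditions hold at $u_n(\tau)$ for all $\tau>0$. These classes increase with $d$.

\begin{proposition}[\cite{CHM}, Corollary 1.3; \cite{Cai}, Theorem 2.1]\label{prop:cai}
Every $X\in\cS_d$ has an extremal index $\theta$, and $\theta=\Delta(s)$ for all $s\ge d$.
\end{proposition}

Quantities belonging to a second sequence $X'$ carry a prime. We call $X$ and $X'$ \emph{$j$-equivalent} if $\ell(A)=\ell'(A)$ for every $A\subset\Z$ with $|A|\le j$. They have \emph{the same $j$-variate distributions} if $(X_t)_{t\in A}$ and $(X'_t)_{t\in A}$ have the same law for all such $A$. Our positive results assume only the first property, and our examples have the second.

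By inclusion--exclusion, conditionally on $X_1>u_n$ the indicators of $X_t>u_n$, $t\ge2$, converge in finite-dimensional distribution to variables $\xi_t$ with
\begin{equation}\label{eq:xi}
\E\prod_{t\in A}\xi_t=\sum_{B\subset A\cup\{1\}}(-1)^{|B|+1}\ell(B).
\end{equation}
Hence a polynomial of degree at most $j-1$ in the $\xi_t$ has the same mean for $j$-equivalent sequences. With $\zeta_s=\xi_2+\dots+\xi_s$ and $\zeta_1=0$, we have $\Delta(s)=\P(\zeta_s=0)$.

We next describe the sequences used as examples. A \emph{measure} will always be a finitely supported signed measure $\nu$ on the nonempty finite subsets of $\Z$. The law of a random set is regarded as a measure by deleting its mass at $\emptyset$. Write $\nu=\nu^+-\nu^-$ for the Jordan decomposition, and set
\[
|\nu|=\sum_S|\nu(S)|,\qquad \|\nu\|=\sum_S|S|\,|\nu(S)|,\qquad h_\nu(A)=\nu\{S:S\cap A\ne\emptyset\}.
\]
We write $\nu\sim_j\nu'$ if $h_\nu(A)=h_{\nu'}(A)$ whenever $|A|\le j$. By inclusion--exclusion, it is equivalent to ask that $\nu\{S:S\supset A\}=\nu'\{S:S\supset A\}$ whenever $1\le|A|\le j$. A nonempty set is \emph{$d$-connected} if its successive elements differ by at most $d-1$. A measure is $d$-connected if all sets in its support are.

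For a nonzero measure $\mu\ge0$ and independent unit Fr\'echet variables $Z_{S,i}$, define the \emph{moving maxima sequence}
\begin{equation}\label{eq:mm}
X^\mu_t=\max_S\max_{s\in S}\frac{\mu(S)}{\|\mu\|}Z_{S,t-s}.
\end{equation}
It is stationary and max-stable, with unit Fr\'echet margins and a finite range of dependence. It is a Tawn--Molchanov process in the sense of \cite{SS}.

\begin{proposition}\label{prop:mm}
The extremal index of $X^\mu$ is $|\mu|/\|\mu\|$. If $\mu$ is $d$-connected, then $X^\mu\in\cS_d$. If $\mu\sim_j\mu'$ with $j\geq 1$, then $\|\mu\|=\|\mu'\|$, and $X^\mu$ and $X^{\mu'}$ have the same $j$-variate distributions.
\end{proposition}

\begin{proof}
We have $\|\mu\|=\sum_th_\mu(\{t\})$. For positive $y_t$ and $A_v=\{t\in A:1/y_t>v\}$,
\begin{align*}
-\log\P(X^\mu_t\le y_t,\ t\in A)
&=\sum_S\frac{\mu(S)}{\|\mu\|}\sum_{i\in\Z}\max_{t\in A\cap(S+i)}\frac1{y_t}\\
&=\frac1{\|\mu\|}\int_0^\infty\sum_{i\in\Z}h_\mu(A_v-i)\,dv,
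\end{align*}
where an empty maximum is zero. This proves the last assertion.

The finite range gives $D(u_n)$ and allows any $r_n\to\infty$ with $r_n=o(n)$. Let $\mu$ be $d$-connected and $t>d$. A translate $S+i$ that contains $1$ and $t$ also meets $\{2,\dots,d\}$. Thus the event $\{X_1>u\ge M_{2,d},\,X_t>u\}$ requires exceedances by two different innovations, and has probability at most $u^{-2}$. Since $u_n(\tau)\sim n/\tau$, summation over $t\le r_n$ gives \eqref{eq:Dd}.

Finally, every $\mu$ is $s$-connected for large $s$, and for large $s$
\[
\ell([s])=\|\mu\|^{-1}\sum_S\mu(S)(s+\max S-\min S).
\]
Proposition \ref{prop:cai} now gives the index.
\end{proof}

\subsection{Determination of $\theta$}

For integers $1\le j\le p$, define
\[
R(p,j)=\frac{(p+j)!\,(p-j)!}{(p!)^2}=\prod_{i=1}^j\Big(1+\frac{2i-1}{p+1-i}\Big).
\]
The inequalities $y/(1+y)\le\log(1+y)\le y$ give
\begin{equation}\label{eq:R}
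\frac{j^2}{p+j}\le\log R(p,j)\le\frac{j^2}{p+1-j}.
\end{equation}
In particular, $R(p,j)\le e^2$ when $j^2\le p$.

\begin{theorem}\label{thm:theta}
There is an absolute constant $C$ with the following property. Let $2\le j\le d-1$, $x=j^2/(d-1)$ and $R=R(d-1,j)$.
\begin{itemize}
\item[(a)] For every $\eta>0$ there are moving maxima sequences $X,X'\in\cS_d$ with the same $j$-variate distributions such that
\[
\theta\ge\theta_0(d,j):=\frac1{1+Cx(1+x)^{3/2}\sqrt R}\qquad\text{and}\qquad 0<\theta'\le\eta.
\]
\item[(b)] Any two $j$-equivalent sequences in $\cS_d$ satisfy
\[
|\theta-\theta'|\le\frac1{1+\min(x,1)\sqrt R/16}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:proof}. The number $\theta_0(d,j)$ does not depend on $\eta$. So the supremum of $\theta/\theta'$ is infinite at $j=d-1$, although it equals one at $j=d$. Part (b) shows that the examples are also nearly the worst ones for the absolute error. Let $\varepsilon(d,j)$ be the supremum of $|\theta-\theta'|$ over $j$-equivalent pairs in $\cS_d$.

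\begin{corollary}\label{cor:rate}
For $2\le j\le\sqrt{d-1}$, the number $1-\varepsilon(d,j)$ lies between two absolute positive multiples of $j^2/d$. If $j\le d-1$ and $j^2/d\to\infty$, then
\[
\log\frac1{\varepsilon(d,j)}\sim\frac12\log R(d-1,j),
\]
and the right side is asymptotic to $j^2/(2d)$ when $j=o(d)$. The same statements hold with $\theta_0$ in place of $\varepsilon$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:theta}, $\varepsilon(d,j)$ lies between $\theta_0(d,j)$ and the bound in (b). For $x\le1$, use $1\le R\le e^2$. For $x\to\infty$, use \eqref{eq:R}, which also gives $\log x=o(\log R)$.
\end{proof}

\begin{remark}
Suppose that the probability limit of an estimator depends only on the $j$-variate distributions, as it typically does, with $j=2$, for a model fitted by pairwise likelihood or through the extremogram. Such an estimator has the same limit under $X$ and $X'$. If $2\le j<d$, its limit therefore cannot be within a fixed factor of $\theta$ throughout $\cS_d$, however many lags it uses.
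\end{remark}

\subsection{Verification of the $D^{(d)}(u_n)$ condition}

The test in \cite{Cai} estimates $\Delta(s)-\Delta(s+1)$ for $s\ge d$, so it involves at least $d+1$ coordinates. The next theorem shows that this is unavoidable.

\begin{theorem}\label{thm:test}
Let $d\ge2$.
\begin{itemize}
\item[(a)] For any numbers $0<\theta'<\theta<1$ there are moving maxima sequences $X\in\cS_d$ and $X'\notin\cS_d$ that have the same $d$-variate distributions and have extremal indices $\theta$ and $\theta'$.
\item[(b)] Let $X\in\cS_d$, and let $X'\in\cS_{d'}$ for some $d'$. If the two sequences are $(d+1)$-equivalent, then $X'\in\cS_d$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:proof}. For any two $d$-equivalent moving maxima sequences with $X\in\cS_d$, we have $\theta'\le\Delta'(d)=\theta$. Part (a) thus realizes the whole interior of the range of conceivable pairs. The size of the violation, $\Delta'(d)-\theta'$, can be arbitrarily close to one. Consequently, the approximation by about $\sqrt d$ coordinates in Corollary \ref{cor:rate} has no counterpart for checking the condition on which it rests.

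\subsection{Determination of the cluster size distribution}

Let $X\in\cS_d$ with $d\ge2$ and $\theta>0$, and put $E_n=\{t:X_t>u_n\}$. For a finite $d$-connected set $S$, define
\[
J_S=\{\min S-d+1,\dots,\max S+d-1\},\qquad \kappa(S)=\lim_{n\to\infty}n\P(E_n\cap J_S=S).
\]
The limit exists by inclusion--exclusion. When clusters are separated by runs of at least $d-1$ non-exceedances, the limiting proportion of clusters of size $m$ is
\[
\pi(m)=\frac1\theta\sum_{S}\kappa(S),
\]
where the sum is over the $d$-connected sets with $\min S=0$ and $|S|=m$.

\begin{theorem}\label{thm:size}
Let $d\ge2$, $m\ge1$ and $j_m=(m+1)(d-2)+2$. Two $j_m$-equivalent sequences in $\cS_d$ with positive extremal index have the same $\pi(1),\dots,\pi(m)$. There are two moving maxima sequences in $\cS_d$ with the same $(j_m-1)$-variate distributions and the same extremal index for which $\pi(m)>0=\pi'(m)$.
\end{theorem}

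\begin{proof}
Let $S$ be $d$-connected with $|S|\le m$. Then
\[
|J_S\setminus S|\le2(d-1)+(m-1)(d-2)=j_m.
\]
By \eqref{eq:Dd}, the probability that $J_S$ contains two successive exceedances at distance at least $d$ is $o(1/n)$. So for nonempty $V\subset S$, the limit of $n\P(E_n\cap J_S=V)$ is $\kappa(V)$ if $V$ is $d$-connected, and is zero otherwise. Summation over $V$ yields
\[
\sum_{V\subset S,\ V\ d\text{-connected}}\kappa(V)=\ell(J_S)-\ell(J_S\setminus S).
\]
By Proposition \ref{prop:cai}, $\ell(J_S)=\ell([d])+(|J_S|-d)\theta$. As $j_m\ge d$, both $\theta$ and the right side are determined by coefficients of dimension at most $j_m$. Induction on $|S|$ shows that $\kappa(S)$ is determined as well.

For the converse we use the familiar parity construction. Let $G=\{0,d-1,\dots,(m-1)(d-1)\}$, so that $|J_G\setminus G|=j_m$. Every set $G\cup V$ with $V\subset J_G\setminus G$ is $d$-connected. Let $\mu$ give mass one to those with $|V|$ even, and $\mu'$ to those with $|V|$ odd. A set $A$ with $|A|<j_m$ misses some point of $J_G\setminus G$. Adding or removing that point in $V$ shows that $h_\mu(A)=h_{\mu'}(A)$. Also $|\mu|=|\mu'|$, so the indices agree by Proposition \ref{prop:mm}.

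In \eqref{eq:mm}, two innovations exceed $u_n$ in a fixed window with probability $O(n^{-2})$. Moreover, a $d$-connected set whose intersection with $J_S$ is $S$ must equal $S$. Hence $\pi(m)=\mu\{S:|S|=m\}/|\mu|=2^{1-j_m}$, while $\pi'(m)=0$.
\end{proof}

Thus the pairwise coefficients determine every $\pi(m)$ under $D^{(2)}(u_n)$. Under $D^{(3)}(u_n)$, no fixed dimension does.

\subsection{Sequences without a finite $d$}

Some models satisfy no $D^{(d)}(u_n)$ condition, and $\Delta(s)$ then only approximates $\theta$. For $\beta>0$, let $\mathcal C_\beta$ be the class of sequences that have an extremal index and satisfy $0\le\Delta(s)-\theta\le s^{-\beta}$ for all $s\ge1$. In this class, the worst error of the $j$-variate approximation $\Delta(j)$ has order $j^{-\beta}$. This is seen from $\mu=(1-j^{-\beta})\delta_{\{0\}}+\frac12j^{-\beta}\delta_{\{0,j\}}$. A better use of the $j$-variate margins doubles the exponent, and no further gain is possible.

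\begin{theorem}\label{thm:poly}
There are constants $c_\beta,C_\beta>0$ such that, for every $j\ge2$, the supremum of $|\theta-\theta'|$ over $j$-equivalent pairs in $\mathcal C_\beta$ lies between $c_\beta j^{-2\beta}$ and $C_\beta j^{-2\beta}$. The lower bound holds already for moving maxima sequences with the same $j$-variate distributions.
\end{theorem}

The proof is in Appendix \ref{app:proof}.

\section{Examples}\label{sec:ex}

The smallest cases can be checked by hand. For $L\ge2$, let $\sigma=\sum_{t\in[L]}\delta_{\{t\}}$. This measure represents $L$ isolated exceedances, and $X^\sigma$ is an independent sequence.

\begin{itemize}
\item \textbf{Pairs do not bound the ratio of indices under $D^{(3)}(u_n)$.} Let $O$ and $E$ be the sets of odd and even numbers in $[L]$, and put
\[
\mu=\sigma+\delta_O+\delta_E+4\delta_{[L]}.
\]
Choose $O$ or $E$ by a fair coin, and add each remaining point of $[L]$ independently with probability $1/2$. Let $\mu'$ be eight times the law of the resulting set. Both measures are $3$-connected. Under each of them, the sets containing a given point of $[L]$ have mass $6$. The sets containing two given points have mass $5$ if the points have equal parity, and mass $4$ otherwise. All bivariate distributions therefore agree, but
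\[
\theta=\frac16+\frac1L,\qquad\theta'=\frac4{3L}.
\]

\item \textbf{Pairs do not verify $D^{(2)}(u_n)$.} For $0<\alpha<1$, let $\mu=\alpha(1-\alpha)\sigma+\alpha^2\delta_{[L]}$. Let $\mu'$ be the law of the set that contains each point of $[L]$ independently with probability $\alpha$. The masses for one and two given points are $\alpha$ and $\alpha^2$ under both measures. Here $X^\mu\in\cS_2$ and $\theta>1-\alpha$, whereas $\theta'\le1/(\alpha L)$.
\end{itemize}

\section{Conclusion}\label{sec:con}

The identity $\theta=\ell([d])-\ell([d-1])$ has the smallest possible dimension in a strong sense. For $d\ge3$, removing one coordinate loses all multiplicative control of the mean cluster size, and additional lags do not restore it. Checking the underlying condition takes one coordinate more. A prescribed absolute accuracy is cheaper, since a dimension of order $\sqrt d$ suffices.

Two questions remain open. The bounds in Theorem \ref{thm:theta} differ by a factor of order $(1+j^2/d)^{5/2}$, and we do not know the correct power. Also, our results concern exact knowledge of the margins. We have not studied the sampling error of estimators built from the low-dimensional approximations.

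\appendix

\section{Proofs}\label{app:proof}

Write $p=d-1$. The letter $C$ denotes absolute constants, and $K_d$ denotes constants depending only on $d$. Their values may change between occurrences.

Theorems \ref{thm:theta}(a) and \ref{thm:test}(a) rest on the same random sets. Let $L\ge p$, and let $\cP$ be a family of disjoint nonempty subsets of $[L]$. For $N\in[p]$ and $a\in[0,1]$, take two independent sets:
\begin{itemize}
\item $Y_N$ consists of the $t\in[L]$ whose residue modulo $p$ belongs to a uniformly chosen set of $N$ residues;
\item $B_a$ is the union of the members of $\cP$ that are retained when each is retained independently with probability $a$.
\end{itemize}
Let $P_{N,a}$ be the law of $Y_N\cup B_a$. Every interval of $p$ integers in $[L]$ meets $Y_N$, so $P_{N,a}$ is a $d$-connected probability measure. The set $Y_N$ serves only to secure this. We shall remove its effect on the low-dimensional margins by extrapolating to $N=0$.

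Suppose that $A\subset[L]$ occupies $\rho$ residue classes and meets $r(A)$ members of $\cP$. Then
\[
P_{N,a}\{S:S\cap A=\emptyset\}=g_A(N)(1-a)^{r(A)},\qquad g_A(N)=\prod_{i=0}^{\rho-1}\frac{p-N-i}{p-i}.
\]
The polynomial $g_A$ has degree at most $|A|$, and $g_A(0)=1$. Take real weights $w_1,\dots,w_p$ with sum one, and a functional $\Lambda(f)=\sum_i\lambda_if(a_i)$ with finitely many nodes $a_i\in[0,1]$. Write $f_r(a)=(1-a)^r$. The $d$-connected measure
\begin{equation}\label{eq:nu}
\nu=\sum_{N=1}^p\sum_iw_N\lambda_iP_{N,a_i}
\end{equation}
then satisfies
\begin{equation}\label{eq:key}
h_\nu(A)=\Lambda(f_0)-\Big(\sum_{N=1}^pw_Ng_A(N)\Big)\Lambda(f_{r(A)}).
\end{equation}
With $p$ nodes, extrapolation in $N$ is exact only up to degree $p-1$. For the larger sets $A$, we choose $\Lambda$ so that the last factor in \eqref{eq:key} vanishes. The measures that we compare are carried by subsets of $[L]$, so it suffices to consider $A\subset[L]$.

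\begin{proposition}\label{prop:absorb}
Let $2\le j\le p$, $x=j^2/p$ and $\sigma_\cP=\sum_{B\in\cP}\delta_B$. There is a $d$-connected measure $\nu\sim_{j-1}\sigma_\cP$ with
\[
|\nu|\le K_d,\qquad\|\nu\|\le C(1+x)^{5/2}\sqrt{R(p,j)}\,L.
\]
If $\cP$ consists of all singletons of $[L]$, so that $\sigma_\cP=\sigma$, then $\nu\sim_j\sigma$.
\end{proposition}

\begin{proof}
Use \eqref{eq:nu} with the weights of Lemma \ref{lem:weights}(i) and (ii). For $0\le r\le j$ we have $\Lambda(f_r)=j-r$. If $|A|\le j-1$, the sum in \eqref{eq:key} equals $g_A(0)=1$, and hence $h_\nu(A)=r(A)=h_{\sigma_\cP}(A)$. In the case of singletons, $|A|=j$ implies $r(A)=j$. The last factor in \eqref{eq:key} is then zero, and again $h_\nu(A)=j=h_\sigma(A)$.

The weights do not depend on $L$ or $\cP$, which gives the bound on $|\nu|$. Finally,
\[
\|P_{N,a}\|\le L(N/p+a)\le L(1+x)N(j^{-2}+a),
\]
and Lemma \ref{lem:weights} gives the bound on $\|\nu\|$.
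\end{proof}

For small $x$, we need the negative part of the measure to be small.

\begin{proposition}\label{prop:negative}
Let $2\le j\le p$ and $x=j^2/p$. For arbitrarily large $L$, there is a $d$-connected measure $\nu\sim_j\sigma$ with
\[
|\nu|\le K_d,\qquad\|\nu^-\|\le Cx(1+x)^{3/2}\sqrt{R(p,j)}\,L.
\]
\end{proposition}

\begin{proof}
For $x>1/8$ this follows from Proposition \ref{prop:absorb}. Let $x\le1/8$ and $b=\lceil p/2\rceil$, so that $j^2\le b/4$. Let $L\ge p$ be a multiple of $b$, and cut $[L]$ into consecutive blocks $I_i$ of length $b$. For $N\in[b]$, choose a uniform $N$-subset of each block, independently. Let $G_N$ be the law of their union, and let $H_N$ be the sum of their individual laws. Since $2b-1\le p$, the measure $G_N$ is $d$-connected. Also $\|G_N\|=NL/b$ and $H_1=\sigma/b$.

Let $A\subset[L]$ with $1\le|A|\le j$. The mass $(G_N-H_N)\{S:S\supset A\}$ is zero if $A$ lies in one block. Otherwise it equals
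\[
\prod_i\binom{N}{|A\cap I_i|}\Big/\binom{b}{|A\cap I_i|},
\]
which is a polynomial in $N$ of degree $|A|$ divisible by $N^2$. In both cases, this mass divided by $N$ is a polynomial of degree at most $j-1$ that vanishes at zero. Lemma \ref{lem:weights}(iii) therefore gives
\begin{equation}\label{eq:blocks}
\sigma\sim_jbG_1+b\sum_{N=1}^b\frac{v_N}N(G_N-H_N),\qquad\sum_{N=1}^b|v_N|\le8x.
\end{equation}

The total mass of $H_N$ grows with $L$, so we replace it. In each block, choose $\lfloor b/N\rfloor\ge b/(2N)$ disjoint $N$-subsets uniformly at random. The resulting family $\cP$ satisfies $\E\sigma_\cP=\lfloor b/N\rfloor H_N$. Apply Proposition \ref{prop:absorb} with $j+1$ in place of $j$, noting that $(j+1)^2\le p$ and hence $R(p,j+1)\le e^2$. Averaging over $\cP$ and dividing by $\lfloor b/N\rfloor$ gives a $d$-connected measure $\widetilde H_N\sim_jH_N$ with
\[
|\widetilde H_N|\le K_d,\qquad\|\widetilde H_N\|\le CNL/b.
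\]
Let $\nu$ be the measure on the right side of \eqref{eq:blocks}, with $\widetilde H_N$ in place of $H_N$. Then $\nu$ is $d$-connected, $\nu\sim_j\sigma$ and $|\nu|\le K_d$. Because $bG_1\ge0$, we obtain $\|\nu^-\|\le CL\sum_N|v_N|\le CxL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:theta}]
(a) Take $\nu$ from Proposition \ref{prop:negative}, and put $\mu=\sigma+\nu^-$ and $\mu'=\nu^+$. These measures are nonnegative and $d$-connected, and $\mu\sim_j\mu'$. By Proposition \ref{prop:mm}, the associated sequences belong to $\cS_d$ and have the same $j$-variate distributions. Since $\|\mu'\|=\|\mu\|=L+\|\nu^-\|$,
\[
\theta\ge\frac L{L+\|\nu^-\|}\ge\theta_0(d,j),\qquad0<\theta'\le\frac{K_d}L.
\]
It remains to take $L$ large.

(b) Let $q$ have degree at most $j-1$, with $q(0)=1$ and $|q|\le1/W$ on $[p]$. Since $\theta=\P(\zeta_d=0)$, we have $|\E q(\zeta_d)-\theta|\le(1-\theta)/W$. By \eqref{eq:xi}, the expectation is the same for both sequences. Thus
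\[
W|\theta-\theta'|\le2-\theta-\theta'\le2-|\theta-\theta'|,
\]
that is, $|\theta-\theta'|\le\{1+(W-1)/2\}^{-1}$.

If $R\le16$, take $q(y)$ proportional to the Chebyshev polynomial $T_{j-1}$ evaluated at $(p+1-2y)/(p-1)$. This allows
\[
W=T_{j-1}\Big(1+\frac2{p-1}\Big)\ge1+\frac{2(j-1)^2}{p-1}\ge1+\frac x2\ge1+\frac{x\sqrt R}8.
\]
If $R>16$, the extremal polynomial of Lemma \ref{lem:WY} allows $W=\sqrt{R-1}\ge1+\sqrt R/2$. In both cases the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
(a) Let $\cP$ consist of all singletons of $[L]$, and take $w_N=(-1)^{N-1}\binom pN$. Then $\sum_Nw_Nq(N)=q(0)$ for every polynomial of degree at most $p-1$, because its $p$th difference vanishes. For $0<\alpha<1$, define on the polynomials of degree at most $d$
\[
\Lambda(f)=f(\alpha)-(1-\alpha)^p\{(1+p\alpha)f(0)+\alpha f'(0)\}.
\]
Its values on the basis $f_0,\dots,f_d$ are
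\[
\Lambda(f_r)=(1-\alpha)^r-(1-\alpha)^p\{1+(p-r)\alpha\}.
\]
They vanish for $r=p$ and $r=p+1$. For every $r\le d$, the constant and linear terms in $\alpha$ cancel, so $|\Lambda(f_r)|\le K_d\alpha^2$. Lagrange interpolation at $a_i=i/d$, $0\le i\le d$, now gives $\Lambda(f)=\sum_i\lambda_if(a_i)$ with $\sum_i|\lambda_i|\le K_d\alpha^2$. The measure \eqref{eq:nu} thus satisfies $|\nu|\le K_d\alpha^2$ and $\|\nu\|\le K_d\alpha^2L$.

Let $A\subset[L]$ with $|A|=r\le d$. If $r\le p-1$, the sum in \eqref{eq:key} is one. If $r\in\{p,p+1\}$, the factor that multiplies it is zero. In both cases,
\[
h_\nu(A)=\Lambda(f_0)-\Lambda(f_r)=1-(1-\alpha)^r-r\alpha(1-\alpha)^p.
\]
With $Q_\alpha$ denoting the law of $B_\alpha$, this says that
\[
\mu:=\alpha(1-\alpha)^p\sigma+\nu^+\ \sim_d\ \mu':=Q_\alpha+\nu^-.
\]
Both measures are nonnegative, and $\mu$ is $d$-connected. The common value $\|\mu\|=\|\mu'\|$ lies between $\alpha L$ and $\alpha L(1+K_d\alpha)$. Therefore
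\[
\frac{|\mu|}{\|\mu\|}\ge\frac{(1-\alpha)^p}{1+K_d\alpha},\qquad\frac{|\mu'|}{\|\mu'\|}\le\frac{1+K_d\alpha^2}{\alpha L}.
\]

Consider the set of all pairs $(|\mu|,|\mu'|)$ for which $\mu\sim_d\mu'$ are nonnegative, $\mu$ is $d$-connected and $\|\mu\|=1$. This set is convex. Its closure contains $(1,0)$, as we see by taking first $\alpha$ small and then $L$ large. The choice $\mu=\mu'=\delta_{[s]}/s$ shows that it contains $(1/s,1/s)$ for all $s\ge1$. Hence it contains the open triangle $0<\theta'<\theta<1$. Proposition \ref{prop:mm} supplies the sequences. Since $\Delta'(d)=\theta>\theta'$, we have $X'\notin\cS_d$.

(b) We may assume that $d'>d$. Fix $\tau>0$ and let $u_n=u_n(\tau)$. For $X'$, the probability in \eqref{eq:Dd} is at most
\[
\sum_{t=d+1}^{d'}\P(X'_1>u_n\ge M'_{2,d},\,X'_t>u_n)+\P(X'_1>u_n\ge M'_{2,d'},\,M'_{d'+1,r_n}>u_n).
\]
The last term is $o(1/n)$ for the $r_n$ provided by $D^{(d')}(u_n)$. After multiplication by $n$, each of the other terms converges to a combination of extremal coefficients of dimension at most $d+1$. The corresponding limit for $X$ is zero, so it is zero for $X'$.
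\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
For the lower bound, take $d=j^2+1$, so that $x=1$. The proof of Theorem \ref{thm:theta}(a) gives $d$-connected nonnegative measures $\mu\sim_j\mu'$, which we normalize by $\|\mu\|=1$, such that $|\mu|-|\mu'|$ exceeds an absolute positive constant. With $\gamma=d^{-\beta}$, replace them by $\gamma\mu+(1-\gamma)\delta_{\{0\}}$ and $\gamma\mu'+(1-\gamma)\delta_{\{0\}}$. For both resulting sequences, $0\le\Delta(s)-\theta\le1-\theta\le\gamma\le s^{-\beta}$ when $s<d$, and $\Delta(s)=\theta$ when $s\ge d$. So they belong to $\mathcal C_\beta$, and their indices differ by at least $c_\beta j^{-2\beta}$.

For the upper bound, let $k=\lceil\beta\rceil+1$ and $I\ge1$. With the polynomials $F_m$ of \eqref{eq:fejer}, define
\[
\Pi=\prod_{i=1}^IF_{2^{i+1}}\big(\zeta_{4^i}/4^i\big)^{k(I-i+1)}.
\]
Its degree in the $\xi_t$ is at most $k\sum_{i\le I}2^{i+1}(I-i+1)\le k2^{I+3}$. Every factor lies in $[0,1]$, and $\Pi=1$ on $\{\zeta_{4^I}=0\}$. The event $\{\zeta_{4^{i-1}}=0<\zeta_{4^i}\}$ has probability $\Delta(4^{i-1})-\Delta(4^i)\le4^{-\beta(i-1)}$. On this event, \eqref{eq:fejer} gives $\Pi\le4^{-k(I-i+1)}$. Consequently,
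\[
0\le\E\Pi-\theta\le4^{-\beta I}+\sum_{i=1}^I4^{-\beta(i-1)}4^{-(\beta+1)(I-i+1)}\le2\cdot4^{-\beta I}.
\]
For $j>16k$, take the largest $I$ with $k2^{I+3}\le j-1$. Then $\E\Pi$ is the same for $j$-equivalent sequences, and $|\theta-\theta'|\le C_\beta j^{-2\beta}$. Smaller $j$ are covered by enlarging $C_\beta$.
\end{proof}

\section{Two lemmas on polynomials}\label{app:lem}

The first lemma is Lemma 1 of \cite{WY}, written with degree $j-1$ and $p$ nodes. It is proved there by means of the discrete Chebyshev polynomials.

\begin{lemma}[\cite{WY}]\label{lem:WY}
Let $1\le j\le p$. Every real polynomial $q$ of degree at most $j-1$ satisfies
\[
q(0)^2\le\{R(p,j)-1\}\sum_{N=1}^pq(N)^2,
\]
and equality holds for some such $q$ with $q(0)=1$.
\end{lemma}

We also use two classical facts. By Markov's inequality, a polynomial of degree at most $r$ on an interval of length $b$ satisfies $\max|f'|\le2r^2b^{-1}\max|f|$. Further, the Fej\'er kernel defines a polynomial $F_m$ of degree $m-1$ through $F_m(\sin^2\phi)=\{\sin(m\phi)/(m\sin\phi)\}^2$, and
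\begin{equation}\label{eq:fejer}
F_m(0)=1,\qquad0\le F_m(y)\le\min\{1,1/(m^2y)\}\quad\text{for }0<y\le1.
\end{equation}

\begin{lemma}\label{lem:weights}
Let $2\le j\le p$ and $x=j^2/p$.
\begin{itemize}
\item[(i)] There are finitely many $a_i\in[0,1]$ and real $\lambda_i$ such that
\[
\sum_i\lambda_if(a_i)=f'(0)+jf(0)\quad\text{if }\deg f\le j,\qquad\sum_i|\lambda_i|(j^{-2}+a_i)\le19.
\]
\item[(ii)] There are real $w_1,\dots,w_p$ such that
\[
\sum_Nw_Nq(N)=q(0)\quad\text{if }\deg q<j,\qquad\sum_NN|w_N|\le C(1+x)^{3/2}\sqrt{R(p,j)}.
\]
\item[(iii)] If $b\ge4j^2$ is an integer, there are real $v_1,\dots,v_b$ such that
\[
\sum_Nv_Nq(N)=q(0)-q(1)\quad\text{if }\deg q<j,\qquad\sum_N|v_N|\le4j^2/b.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We use a standard duality. Let $\Lambda$ be a linear functional on a finite-dimensional space of polynomials, and let $\omega$ be positive and continuous on a compact set $D$. Suppose that $|\Lambda(f)|\le B$ whenever $|f|\le\omega$ on $D$. The convex hull of the functionals $f\mapsto\pm f(a)/\omega(a)$, $a\in D$, is compact, so it contains $\Lambda/B$ by the separation theorem. Hence $\Lambda(f)=\sum_i\lambda_if(a_i)$ for finitely many $a_i\in D$, with $\sum_i|\lambda_i|\omega(a_i)\le B$. It therefore suffices to bound the three functionals.

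(i) Suppose that $|f(a)|\le j^{-2}+a$ on $[0,1]$. The polynomial $g=fF_j$ has degree at most $2j$, and $|g|\le2j^{-2}$ on $[0,1]$ by \eqref{eq:fejer}. Markov's inequality gives $|g'(0)|\le16$ and $|F_j'(0)|\le2j^2$. Thus $|f'(0)|=|g'(0)-f(0)F_j'(0)|\le18$. Also $j|f(0)|\le1$.

(ii) Suppose that $|q(N)|\le N$ on $[p]$. Put
\[
y=\max(j,\sqrt p),\qquad m=\lfloor p/(4y)\rfloor+1,\qquad J=j+2(m-1),\qquad z=16y^2/p.
\]
Then $16\le z\le16(1+x)$ and $p/m^2\le z$. The polynomial $\tilde q(N)=q(N)F_m(N/p)^2$ has degree at most $J-1$ and satisfies $\tilde q(0)=q(0)$. By \eqref{eq:fejer},
\[
\sum_{N=1}^p\tilde q(N)^2\le\sum_{N\ge1}N^2\min(1,z^4/N^4)\le Cz^3.
\]
If $m=1$, then $J=j$. Otherwise $y\le p/4$ and $J-j\le p/(2y)\le y/2$, so that $J\le3y/2\le p/2$ and
\[
\log\frac{R(p,J)}{R(p,j)}\le\sum_{i=j+1}^J\frac{2i-1}{p+1-i}\le\frac{(J-j)(J+j)}{p/2}\le\frac52.
\]
In both cases, Lemma \ref{lem:WY} applied to $\tilde q$ gives $q(0)^2\le C(1+x)^3R(p,j)$.

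(iii) Suppose that $|q|\le1$ on $[b]$, and let $Q$ be the maximum of $|q|$ on the real interval $[0,b]$. On that interval, Markov's inequality gives $|q'|\le2j^2Q/b\le Q/2$. Each of its points is within distance one of $[b]$, so $Q\le1+Q/2$. Hence $Q\le2$ and $|q(0)-q(1)|\le4j^2/b$.
\end{proof}

\end{document}
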